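# The Symmetric Information Bottleneck Tradeoff Is Not Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Information Bottleneck has a coding theorem: the best tradeoff between the length of a description of $X$ and the information it keeps on $Y$ is the value of a finite optimization problem. Gilad-Bachrach, Navot and Tishby asked whether the multivariate bottleneck has a similar formulation. We consider its symmetric case, in which $X^n$ and $Y^n$ are compressed separately and accuracy is the mutual information between the two descriptions. We prove that no algorithm, given a rational table $p(x,y)$ and two rates, approximates the optimal accuracy to within one bit, or any other constant. Hence neither the symmetric bottleneck functional nor any computable replacement for it describes this tradeoff. The same holds for the error exponent of testing against independence when both observations are compressed.

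## 1 Introduction

A representation of data is useful when it is short and still predicts something of interest. The *Information Bottleneck* (IB) [20] measures both properties by mutual information. Gilad-Bachrach, Navot and Tishby [11] showed that this choice has an operational meaning: the IB-curve is exactly the performance of the best block codes. The curve can therefore be computed to any precision, although doing so is NP-hard [6].

The last question in [11] is whether the multivariate IB [10] also has a coding theoretic formulation. The basic multivariate architecture is the *symmetric* IB, which compresses both variables. For instance, one may cluster both words and documents so that the two clusterings predict each other. Its input is the same table $p(x,y)$ as in the ordinary IB.

The corresponding coding problem goes back to Han's work on distributed hypothesis testing [12], and was studied as a clustering problem by Pichler, Piantanida and Matz [17]. The symmetric IB functional is achievable, but the known converse bounds do not match it.

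In this paper we show that no computable bounds can close this gap. Compressing the second variable turns a finite optimization problem into the halting problem.

### 1.1 Summary of Results

- The coding problem is defined in section 2 and related to earlier work in section 3.
- In section 4 we state the main theorem: the optimal tradeoff cannot be approximated to within any additive constant. It follows that block codes beat the symmetric IB functional, and each of its finite-letter versions, by arbitrarily many bits.
- In section 5 we show that a joint distribution alone can force the two encoders to obey any prescribed letter-by-letter constraint.
- In section 6 we construct a constraint that essentially forces the encoders either to copy a source symbol or to keep one side on a short list.
- In section 7 we use it to make good codes choose permutations of the block, with a cost that measures how well they pass a subgroup test.

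### 1.2 Preliminaries and Notation

Alphabets are finite and logarithms are binary. The *maximal correlation* of a pair $(X,Y)$ is the largest correlation between a function of $X$ and a function of $Y$. For a collection of independent pairs it is the maximum over the pairs [22]. If it is at most $\rho$, then events $E$ determined by $X$ and $F$ determined by $Y$ satisfy
$$|\Pr(E\cap F)-\Pr(E)\Pr(F)|\le\rho\sqrt{\Pr(E)\Pr(F)}. \tag{1}$$
We write $a^+=\max(a,0)$ and $a^-=(-a)^+$. The negative part of a log-likelihood ratio $\log(P/P')$ has expectation at most $1$ under $P$.

## 2 Problem Setting

Let $(X^n,Y^n)$ be drawn i.i.d. from $p(x,y)$.

**Definition 1 (Code).** *A code of length $n$ is a pair of messages $U=f(X^n)$, $V=g(Y^n)$. Its rates are $\frac1n\log|\mathrm{range}\,f|$ and $\frac1n\log|\mathrm{range}\,g|$, and its accuracy is $\frac1nI(U;V)$.*

**Definition 2 (Rate Information Function).** *$I^*(R_1,R_2)$ is the supremum of the limiting accuracies of sequences of codes whose limiting rates are at most $R_1$ and $R_2$.*

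For $R_2\ge H(Y)$ this is the ordinary IB-curve [2, 23]. Accuracy is measured on the block because the per-coordinate measure of [11] degenerates when both sides are compressed. Repeating $X_1$ and $Y_1$ in every coordinate would achieve $I(X;Y)$ at rate zero.

**Definition 3 (Symmetric IB-Function).** *The $k$-letter symmetric IB-function $I^{(k)}(R_1,R_2)$ is the concave envelope of the maximum of $\frac1kI(T_1;T_2)$ over Markov chains $T_1-X^k-Y^k-T_2$ with $I(T_1;X^k)\le kR_1$ and $I(T_2;Y^k)\le kR_2$.*

The case $k=1$ is the functional of [10] with time sharing.

**Theorem 1 (Han [12]; Pichler et al. [17]).** *$I^*\ge I^{(1)}$, and hence $I^*\ge I^{(k)}$ for every $k$.*

We work with the Lagrangian at multiplier $8$:
$$\mathcal L(U,V)=H(U)+H(V)-8I(U;V)=8H(U,V)-7H(U)-7H(V).$$
We write $\mathcal L(U,V|W)$ when all terms are conditioned on $W$. Let $\mathcal L(p)$ be the infimum of $\frac1n\mathcal L(U,V)$ over codes of all lengths.

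**Lemma 1.** *$\mathcal L(p)=\inf\,[R_1+R_2-8I^*(R_1,R_2)]$, and it suffices to take $R_1\le\log|\mathcal X|$, $R_2\le\log|\mathcal Y|$.*

*Proof.* Entropy is at most the logarithm of the range, which gives "$\le$". Conversely, run a given code on many independent blocks and replace atypical message sequences by a fixed symbol. The rates tend to $H(U)/n$ and $H(V)/n$, and the accuracy tends to $I(U;V)/n$. □

## 3 Relation to Network Information Theory

Suppose that a detector receives $U$ and $V$ and tests $p(x,y)$ against $p(x)p(y)$. With vanishing error of the first kind, the best exponent of the error of the second kind is $I^*(R_1,R_2)$ [12, 17]. Ahlswede and Csiszár [1] solved the one-sided case. For the two-sided case, [17] gives inner and outer bounds, and [8, 16] study the single-letter functional for special sources.

Undecidability is known for network coding [15] and for exact membership in the closed entropy cone [24]. A recent preprint [25] proves uncomputability for the capacity of Gaussian networks. In those problems the reduction may choose a network or a list of constraints. Here it may choose only $p(x,y)$, and the objective contains no decoding requirement. Section 5 overcomes this obstacle. Our result does not exclude characterizations by auxiliary variables of unbounded cardinality, of the kind introduced in [14].

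Our source of undecidability is the theorem on subgroup tests of Bowen, Chapman, Lubotzky and Vidick [4, 5]. That codes acting on short blocks can outperform random codes in distributed problems was shown by Shirani and Pradhan [19]. We also borrow point-line incidence pairs from the study of common information [7], dependency-breaking variables from parallel repetition [18], and decisive sets from the proof of Arrow's theorem [13]. Lemma 7 is in the spirit of the stability results of [3].

## 4 The Main Theorem

**Theorem 2.** *Let $c$ be any constant. There is no algorithm that, given a rational distribution $p(x,y)$ and rational rates $R_1,R_2$, outputs $I^*(R_1,R_2)$ with additive error at most $c$.*

The proof passes through an auxiliary coding problem.

**Definition 4 (Task).** *A task $G$ consists of a rational distribution of a state $(x,y)$, answer sets $\mathcal C,\mathcal C'$, and a set of valid quadruples $(x,y,c,c')$. A code for $G$ consists of messages $U=f(x^n)$, $V=g(y^n)$, answers $c^n$ determined by $U$, and answers $c'^n$ determined by $V$. Let $\mathrm{err}$ be the expected number of invalid letters. Put*
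$$\mathcal L_\Lambda(G)=\inf\tfrac1n\big(\mathcal L(U,V)+\Lambda\cdot\mathrm{err}\big),$$
*and let $\mathcal L_\infty(G)$ be the infimum of $\frac1n\mathcal L(U,V)$ over codes with $\mathrm{err}=0$.*

The next two theorems are proved in sections 5 and 7.

**Theorem 3.** *From a task $G$ and a positive integer $\Lambda$ one can compute a rational distribution $p$ and, to any precision, a number $\kappa$ such that*
$$\mathcal L_\Lambda(G)-3\le\mathcal L(p)-\kappa\le\mathcal L_\infty(G).$$

**Theorem 4.** *From a Turing machine and an integer $\Delta$ one can compute a task $G$ and integers $\Lambda\ge1$ and $\tau$ such that $\mathcal L_\infty(G)\le\tau$ if the machine halts, and $\mathcal L_\Lambda(G)\ge\tau+\Delta$ otherwise.*

*Proof (Theorem 2).* Suppose such an algorithm exists. Since $I^*$ is non-decreasing, lemma 1 and a search over a grid of step $1/2$ give $\mathcal L(p)$ to within $8c+1$. Apply theorems 4 and 3 with $\Delta\ge16c+10$. Then $\mathcal L(p)-\kappa$ is at most $\tau$ if the machine halts and at least $\tau+16c+7$ otherwise. This decides the halting problem. □

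**Corollary 1.** *For every constant $c$ and every computable choice $k=k(p)$, there are a source and rates for which $I^*>I^{(k)}+c$.*

*Proof.* The Lagrangian minimum of $I^{(k)}$ is computable. Indeed, with one test channel fixed, optimizing the other is an ordinary IB problem. So the cardinality bound of [11, lemma 4] applies to each in turn, and a finite grid search suffices. If $I^*\le I^{(k)}+c$ always held, this minimum would be within $8c$ of $\mathcal L(p)$, by theorem 1 and lemma 1. That would again decide the halting problem. □

## 5 From Tasks to Joint Distributions

We prove theorem 3 in three steps. We replace the task by simple Boolean clauses, construct a pair of variables that the encoders always prefer to describe in full, and use this pair to charge for violated clauses.

### 5.1 Clauses

A *clause system* is a task whose answers are Boolean vectors $(u_e)$ and $(v_f)$. Each state has a set of clauses of the forms
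$$u_e=0,\quad u_e=1,\quad v_f=0,\quad v_f=1,\quad u_e\le v_f.$$
For a clause system, $\mathrm{err}$ denotes the expected total number of violated clauses.

**Lemma 2.** *From $G$ and $\Lambda$ one can compute a clause system $G'$ and integers $\Lambda',\kappa'$ with $\mathcal L_\Lambda(G)-2\le\mathcal L_{\Lambda'}(G')-\kappa'\le\mathcal L_\infty(G)$.*

*Proof.* Append to $x$ and to $y$ independent uniform *tags* $t\in\mathcal T=(\{0,1\}^\Lambda)^{\mathcal C}$ and $t'\in\mathcal T'=(\{0,1\}^\Lambda)^{\mathcal C'}$. Two tags are *adjacent in direction $c$* if they differ in coordinate $c$ only. A set of pairwise adjacent tags has at most $2^\Lambda$ members.

Index the Boolean variables by tags, and read the answers as lists $\mathcal A=\{e:u_e=1\}$ and $\mathcal B=\{f:v_f=0\}$. The clauses are as follows.

- The tag $t$ is in $\mathcal A$, and every other member of $\mathcal A$ is adjacent to $t$. The same holds for $t'$ and $\mathcal B$.
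- If $e$ is adjacent to $t$ in direction $c$, $f$ is adjacent to $t'$ in direction $c'$, and $(x,y,c,c')$ is invalid, then $u_e\le v_f$.

Put $\kappa'=\log|\mathcal T||\mathcal T'|-2\Lambda$ and $\Lambda'=\Lambda+\log|\mathcal T||\mathcal T'|$.

Given an error-free code for $G$, let each encoder also send every tag with the coordinate of its answer deleted, and list all completions. No clause is violated, the entropies grow by $n\kappa'$ in total, and $I(U;V)$ does not decrease. This proves the upper bound.

Now take any code for $G'$. Let $\epsilon_i$ be the probability of a violation at letter $i$, and put $a_i=\Pr(|\mathcal A_i|\le1)$, $a_i'=\Pr(|\mathcal B_i|\le1)$. If there is no violation, $t_i$ is one of the at most $2^\Lambda$ members of $\mathcal A_i$ that are adjacent to all the others. Hence
$$I(U;t^n)\ge\sum_iI(\mathcal A_i;t_i)\ge\sum_i\big(\log|\mathcal T|-1-\epsilon_i\log|\mathcal T|-(1-a_i)\Lambda\big),$$
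and similarly for $V$. Since the tags are independent of each other and of the states, $I(U;V)\le I(U;V|t^n,t'^n)$. Therefore
$$\mathcal L(U,V)\ge I(U;t^n)+I(V;t'^n)+\mathcal L(U,V|t^n,t'^n).$$

For fixed tags we obtain a code for $G$: answer with the direction from the tag to the first adjacent member of the list, and arbitrarily if there is none. Its average error is at most $\sum_i(\epsilon_i+a_i+a_i')$. So the last term is at least $n\mathcal L_\Lambda(G)-\Lambda\sum_i(\epsilon_i+a_i+a'_i)$. Adding the bounds gives
$$\mathcal L(U,V)+\Lambda'\sum_i\epsilon_i\ge n(\mathcal L_\Lambda(G)+\kappa'-2).\qquad\square$$

### 5.2 A Pair That Is Always Described in Full

**Lemma 3.** *Given a finite set $\Phi$ and a rational $\rho>0$, one can compute rational distributions $K_\varphi$, $\varphi\in\Phi$, of a pair $(N,N')$ with the following properties.*

*(a) Each $K_\varphi$ has uniform marginals on the same set and maximal correlation less than $\rho$.*

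*(b) Their supports are disjoint.*

*(c) Let $N$ have any distribution, and for each value of $N$ let the conditional distribution of $N'$ be some mixture of the $K_\varphi(\cdot|N)$. Then $I(N;N')\ge H(N)/4$. The same holds with the roles exchanged.*

*Proof.* Let $q$ be a large prime and split $\mathbb F_q^*$ at random into classes $F_\varphi$. Under $K_\varphi$, let $N=(\xi,\zeta)$ be uniform in the group $\mathbb F_q^*\times\mathbb F_q$, and let $N'=(h/\xi,\,h-\zeta)$ with $h$ uniform in $F_\varphi$. The pair determines $h$, which gives (b).

The non-trivial singular values of this channel are $|\mathbb E_{h\in F_\varphi}\chi(h)\psi(h)|$, for a multiplicative and an additive character that are not both trivial. The sum of $\chi\psi$ over $\mathbb F_q^*$ has modulus at most $\sqrt q$. By Hoeffding's inequality and a union bound, with high probability every class has at least $q/(2|\Phi|)\ge2$ elements and all these singular values are $O(|\Phi|\sqrt{\log q/q})$. A search therefore finds classes of size at least two that satisfy (a).

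For (c), draw $N_1',N_2'$ independently given $N$. If they differ, they determine $N$, since each gives a linear equation $\zeta+\zeta'=\xi\xi'$. Given $N$, they coincide with probability at most $1/2$. Hence
$$H(N|N_1',N_2')\le\mathbb E\big[\mathbf 1\{N_1'=N_2'\}\log(1/\Pr(N))\big]\le H(N)/2,$$
and $2I(N;N')\ge I(N;N_1',N_2')\ge H(N)/2$. □

### 5.3 The Joint Distribution

**Lemma 4.** *From a clause system $G$ and $\Lambda$ one can compute $p$ and $\kappa$ with $\mathcal L_\Lambda(G)-1\le\mathcal L(p)-\kappa\le\mathcal L_\Lambda(G)$.*

*Proof.* At a given state, the number of violated clauses has the form
$$\pi(u,v)=\pi_0-\sum_e\alpha_eu_e-\sum_f\beta_fv_f-\sum_{(e,f)\in\mathcal I}\min(u_e,v_f).$$
Here $\mathcal I$ lists the clauses $u_e\le v_f$, and $\pi_0,\alpha,\beta,\mathcal I$ depend on the state. We use the same formula for vectors with entries in $[0,1]$.

**Construction.** Let $D$ be large and $\gamma=\Lambda/(8D)$. Let $A=(A_e)$ and $B=(B_f)$ consist of independent uniform blocks in $\mathbb F_2^D$. Given the state, draw a *disclosure pattern* $\omega$ as follows. First select at most one pair from $\mathcal I$, each with probability $\gamma$. Then disclose the blocks outside that pair independently, with probabilities chosen so that overall
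$$\Pr(A_e\text{ disclosed})=\tfrac18+\gamma\alpha_e,\qquad\Pr(B_f\text{ disclosed})=\tfrac18+\gamma\beta_f. \tag{2}$$
Let $\varphi$ record $\omega$, the disclosed blocks, and the sum $A_e+B_f$ for the selected pair. Draw $(N,N')$ from $K_\varphi$, and put
$$X=(x,A,N),\qquad Y=(y,B,N'),\qquad\kappa=\mathcal L(N,N')-\Lambda\,\mathbb E\pi_0.$$

**Upper bound.** Take a code $(U_0,V_0)$ for $G$. Let $U$ consist of $U_0$, $N^n$, and the blocks $A_{ie}$ with $u_{ie}=1$. Define $V$ in the same way.

Each included block adds $D$ bits to $H(U)$ or $H(V)$. In $H(U,V)$, once the pairs $(N_i,N'_i)$ are known, a disclosed block adds nothing, and a selected pair with both blocks included adds at most $D$. By (2),
$$\mathcal L(U,V)\le\mathcal L(U_0,V_0)+n\mathcal L(N,N')+8D\gamma\sum_i\mathbb E[\pi(u_i,v_i)-\pi_0].$$
The right side equals $\mathcal L(U_0,V_0)+\Lambda\cdot\mathrm{err}+n\kappa$.

**Lower bound.** Below, $o(1)$ denotes explicit quantities that do not depend on the code and tend to zero as $D\to\infty$ and $\rho\to0$.

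Take any code $(U,V)$ for $p$. By lemma 3(c),
$$I(U,N^n;V,N'^n)-I(U;V)\ge I(N^n;N'^n|U)\ge\sum_iI(N_i;N_i'|U,N^{i-1})\ge\tfrac14H(N^n|U).$$
The left side is also at least $\frac14H(N'^n|V)$. So appending $N^n$ to $U$ and $N'^n$ to $V$ does not increase $\mathcal L$, and we assume this has been done. With $\Pi=(A^n,N^n)$ and $\Pi'=(B^n,N'^n)$ we have $\mathcal L(U,V)=\mathcal L'+\mathcal L''$, where
$$\mathcal L'=8I(U,V;\Pi,\Pi')-7I(U;\Pi)-7I(V;\Pi'),$$
$$\mathcal L''=8H(U,V|\Pi,\Pi')-7H(U|\Pi)-7H(V|\Pi').$$

*The term $\mathcal L'$.* Order the blocks letter by letter, and put
$$\iota_{ie}=D+\log\Pr(A_{ie}|U,A_{<ie}),\qquad\iota'_{if}=D+\log\Pr(B_{if}|V,B_{<if}).$$
Then $I(U;\Pi)=nH(N)+\sum\mathbb E\iota_{ie}$, and similarly for $V$.

Given $(N^n,N'^n)$, the blocks are uniform subject to the recorded values. We bound $H(A^n,B^n|U,V)$ by predicting the undisclosed blocks one at a time with the conditional distributions above. Within a letter we interleave the two orders so that the blocks of the selected pair come together. Their sum is known, so we may use the average of their two predictions. This gives
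$$I(U,V;\Pi,\Pi')\ge nH(N,N')+\mathbb E\Big[\sum_{\rm undisclosed}\iota_{ie}+\sum_{\rm undisclosed}\iota'_{if}-\sum_{\rm selected}\big(\min(\iota_{ie},\iota'_{if})+1\big)\Big].$$

Let $\theta_{ie}=\iota_{ie}^+/D$ and $\theta'_{if}=(\iota'_{if})^+/D$. These lie in $[0,1]$. Given the $i$-th state, $\omega_i$ is independent of $X^n$, and it is also independent of $Y^n$. By (2), block $A_{ie}$ therefore contributes
$$-8\gamma\,\mathbb E[\alpha_e\iota_{ie}]=-\Lambda\,\mathbb E[\alpha_e\theta_{ie}]+o(1)$$
to the resulting bound on $\mathcal L'$. The same holds for $B_{if}$.

For the selected pairs, condition on all states, blocks and disclosure patterns. Then $N^n$ and $N'^n$ are uniform with maximal correlation at most $\rho$. Write $\min(\theta,\theta')=\int_0^1\mathbf 1\{\theta>\zeta\}\mathbf 1\{\theta'>\zeta\}\,d\zeta$. By (1), its conditional expectation is within $\rho$ of a quantity that does not depend on $\omega^n$. Hence
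$$\mathbb E[\mathbf 1\{(e,f)\text{ selected at }i\}\min(\theta_{ie},\theta'_{if})]\le\gamma\,\mathbb E[\mathbf 1\{(e,f)\in\mathcal I\}\min(\theta_{ie},\theta'_{if})]+2\gamma\rho.$$

Together these give $\mathcal L'\ge n\kappa+\Lambda\sum_i\mathbb E\pi(\theta_i,\theta_i')-n\,o(1)$. Now $\pi(\theta,\theta')$ is the average over $\zeta\in[0,1]$ of $\pi(\mathbf 1\{\theta>\zeta\},\mathbf 1\{\theta'>\zeta\})$. Fixing a suitable $\zeta$, we obtain Boolean answers $u_i$ determined by $(U,\Pi)$ and $v_i$ determined by $(V,\Pi')$ such that
$$\mathcal L'\ge n\kappa+\Lambda\sum_i\mathbb E\pi(u_i,v_i)-n\,o(1). \tag{3}$$

*The term $\mathcal L''$.* As $\gamma\to0$, the distribution of $\omega$ tends to one that does not depend on the state. We can therefore generate the source by *flagging* each letter independently with a probability $\gamma'=o(1)$, in such a way that $\omega_i$ is independent of the state at unflagged letters.

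Let $W_0$ consist of the flags and the flagged states, and let $W=(W_0,\Pi,\Pi')$. Then $H(W_0)=n\,o(1)$. Given $W$, the unflagged states are i.i.d. with their original distribution. In particular $H(U|\Pi)\le H(W_0)+H(U|W)$, and similarly for $V$. Hence
$$\mathcal L''\ge\mathcal L(U,V|W)-n\,o(1). \tag{4}$$

For each value of $W$, the messages and answers form a code for $G$ on the unflagged letters. Since $\pi\ge0$,
$$\mathcal L(U,V|W)+\Lambda\sum_i\mathbb E\pi(u_i,v_i)\ge(1-\gamma')\,n\,\mathcal L_\Lambda(G).$$
Also $\mathcal L_\Lambda(G)\le\Lambda\max\pi$, as a constant code shows. Combining with (3) and (4) gives $\mathcal L(p)\ge\kappa+\mathcal L_\Lambda(G)-o(1)$. Choose $D$ and $\rho$ so that the last term is at most $1$. □

Theorem 3 follows from lemmas 2 and 4.

## 6 Properties of a Random Graph Source

Fix a rational $0<s\le1/100$ and a finite set of *types*. Let $\ell$ be large, $Q=2^\ell$ and $d=Q^{1-s}$. From now on, $o(1)$ and $O(1)$ refer to $\ell\to\infty$. All bounds are effective and independent of the code and its length.

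**Lemma 5.** *For large $\ell$ there are bipartite graphs $R_a\subseteq\mathbb F_2^\ell\times\mathbb F_2^\ell$, one for each type $a$, with the following properties.*

*(R1) All degrees lie in $[3d/4,5d/4]$. The adjacency matrix, with $Q^{-s}$ subtracted from each entry, has operator norm at most $3\sqrt d$.*

*(R2) No $R_a$ contains $K_{t,t}$, where $t=\lceil3/s\rceil$.*

*(R3) Let $a,a'$ be types, and let $\psi,\psi'$ be partial maps on $\mathbb F_2^\ell$ with fibres of size at most $Q^{1/4}$. At most $7Q^{2-2s}$ edges $(x,y)\in R_a$ satisfy both $(\psi x,\psi'y)\in R_{a'}$ and $(a',\psi x,\psi'y)\ne(a,x,y)$.*

*Proof.* Include every edge independently with probability $Q^{-s}$. Property (R1) holds with high probability by the Chernoff bound and the standard norm bound for random matrices [21]. The expected number of copies of $K_{t,t}$ is at most $Q^{2t-st^2}=o(1)$.

For (R3), fix the types and the maps. We count pairs of distinct potential edges that are both present. Each potential edge lies in at most $\sqrt Q+1$ of these pairs. So the pairs split into at most $2\sqrt Q+1$ classes of disjoint pairs, and the count in each class is binomial. It exceeds six times its mean plus $Q^{1.1}$ with probability at most $2^{-Q^{1.1}}$. The means add up to at most $Q^{2-2s}$. A union bound over the classes and the $(Q+1)^{2Q}$ pairs of maps completes the proof. □

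Such graphs can be found by exhaustive search. A *track* of type $a$ is a uniformly random edge $(x,y)$ of $R_a$. By (R1), its marginal probabilities lie in $[1/(2Q),2/Q]$, its maximal correlation is at most $\rho=4/\sqrt d$, and
$$H(x),H(y)\ge\ell-1,\qquad I(x;y)\le\max_xD_{KL}[p(y|x)\|p(y)]\le s\ell+2. \tag{5}$$

**Lemma 6.** *For a track and a Markov chain $T-x-y$ we have $I(T;y)\le2sI(T;x)+O(1)$. The same holds with $x$ and $y$ exchanged.*

*Proof.* Let $E$ be the event $p(x|T)\ge d\,p(x)$. Markov's inequality gives $\Pr(E)\le(I(T;x)+1)/((1-s)\ell)$. We bound $I(T,\mathbf 1_E;y)$. By (5), the event $E$ contributes at most $\Pr(E)(s\ell+2)$.

Given $T$ and $E^c$, the $\chi^2$-divergence of the posterior of $x$ from its prior is at most $d/\beta$, where $\beta=\Pr(E^c|T)$. That of $y$ is therefore at most $\rho^2d/\beta=16/\beta$. This contributes at most $\beta\log(1+16/\beta)=O(1)$. □

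The next lemma describes how two separate encoders can produce an edge.

**Lemma 7.** *Fix $\eta>0$ and let $\ell$ be large. Let $(x,y)=(x_j,y_j)_j$ be any finite collection of independent tracks. Suppose that $w=w(x)$ and $w'=w'(y)$ satisfy $\Pr((w,w')\in R_a)\ge1-1/\ell$. Then one of the following holds.*

*(i) Some set of at most $\ell$ values contains $w$ with probability at least $1-\eta$.*

*(ii) The same is true of $w'$.*

*(iii) For some track $j$ of type $a$, $\Pr(w=x_j,\ w'=y_j)\ge1-\eta$.*

*Proof.* Write $R$ for the adjacency matrix of $R_a$. If $f,g$ are sub-probability vectors with entries at most $1/\ell$, then
$$f^\top Rg=o(1). \tag{6}$$
To see this, draw $t$ samples from each, placing the missing mass on an isolated vertex. By Jensen's inequality, all $t^2$ pairs are edges with probability at least $(f^\top Rg)^{t^2}$. By (R2) this requires a repeated vertex of the graph, which has probability at most $t^2/\ell$.

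Call a value of $w$, or of $w'$, *heavy* if its probability is at least $1/\ell$, *rare* if its probability is below $Q^{-4/5}$, and *medium* otherwise. Assume that (i) and (ii) fail. Then each of $w,w'$ is non-heavy with probability more than $\eta$.

**Medium values.** There are at most $Q^{4/5}$ medium values. Sum (1) over them and use (6). The probability that $w$ is medium, $w'$ is non-heavy and $(w,w')$ is an edge is then at most $o(1)+\rho Q^{2/5}=o(1)$. By (1) again, $\Pr(w\text{ medium})=o(1)$, and likewise for $w'$. So the events $E=\{w\text{ rare}\}$ and $E'=\{w'\text{ rare}\}$ have probability at least $\eta/2$.

**Every split favours one side.** For a set $S$ of tracks let $E_S=E\cap\{\Pr(w|x_S)<1/\ell\}$. Define $E'_S$ in the same way from $w'$ and $y_S$. We claim that, uniformly in $S$,
$$\Pr(E_S)\Pr(E'_{S^c})=o(1). \tag{7}$$

Let $f$ be the indicator vector of $w$ on $E_S$, and zero elsewhere. Let $g$ be the corresponding vector for $w'$ and $E'_{S^c}$. Decompose $f=f_0+f_1+f_2+f_{12}$ orthogonally, where
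$$f_0=\mathbb Ef,\qquad f_1=\mathbb E[f|x_S]-f_0,\qquad f_2=\mathbb E[f|x_{S^c}]-f_0.$$
Decompose $g$ in the same way. All parts have $L^2$ norm at most $1$, and $\|f_1\|,\|g_2\|\le\ell^{-1/2}$ by the definition of the events. Parts with different indices are uncorrelated. By (R1) and (6),
$$\mathbb Ef^\top Rg\le Q^{-s}+f_0^\top Rg_0+3\sqrt d\,\big(2\rho\ell^{-1/2}+\rho^2\big)=o(1).$$
Thus $\Pr(E_S\cap E'_{S^c})=o(1)$, and (1) gives (7).

**A single decisive track.** Let $\epsilon=o(1)$ be the square root of the bound in (7). Call $S$ *decisive for $w$* if $\Pr(E_S)\le\epsilon$, and similarly for $w'$. For every $S$, either $S$ is decisive for $w$ or $S^c$ is decisive for $w'$.

Three sets $S_1,S_2,S_3$ with empty intersection cannot all be decisive for $w$. Indeed, each track lies in at most two of them, so Finner's inequality [9] gives $\Pr(F_1\cap F_2\cap F_3)\le\prod_k\Pr(F_k)^{1/2}$ for events $F_k$ determined by $x_{S_k}$. Apply it to the events $\Pr(w=\alpha|x_{S_k})\ge1/\ell$ and sum over rare $\alpha$. We would get
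$$\eta/2-3\epsilon\le\sum_{\alpha\text{ rare}}(\ell\Pr(w=\alpha))^{3/2}\le\ell^{3/2}Q^{-2/5},$$
which is false for large $\ell$. The same holds for $w'$.

In particular, $S$ and $S^c$ are never both decisive for the same side. It follows that exactly one of them is decisive for $w$, and that it is also decisive for $w'$. Take a minimal decisive set $S$. It is not empty. If it split into non-empty parts $S_1,S_2$, then $S,S_1^c,S_2^c$ would be decisive with empty intersection. Hence $S=\{j\}$.

**Identification.** For each $x_j$, list the at most $\ell$ rare values $\alpha$ with $\Pr(w=\alpha|x_j)\ge1/\ell$. Each $\alpha$ is listed for at most $2\ell Q^{1/5}\le Q^{1/4}$ values of $x_j$. Do the same for $y_j$. The lists are given by $\ell$ partial maps on each side, and we apply (R3) to all $\ell^2$ pairs.

Outside an event of probability $o(1)$, we conclude that on $E\cap E'$ the track $j$ has type $a$ and $(w,w')=(x_j,y_j)$. Since $\Pr(E\cap E')\ge\eta^2/4-o(1)$, the type is $a$. By (1), $\Pr(E\cap\{w\ne x_j\})=o(1)$.

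Finally, $x_j$ is adjacent to a heavy value of $w'$ with probability $O(\ell Q^{-s})$. So $\Pr(E\cap\{w'\text{ heavy}\})=o(1)$, and (1) gives $\Pr(E')=1-o(1)$. By symmetry $\Pr(E)=1-o(1)$, which proves (iii). □

## 7 Information Bottleneck and Subgroup Tests

A *subgroup test* consists of a finite set $\Sigma$ of generators and a list of challenges $(K_a,\mathcal D_a)$, $a=1,\dots,r$. Here $K_a$ is a finite set of non-trivial words in the free group on $\Sigma$, and $\mathcal D_a$ is a family of subsets of $K_a$.

An *action* $\sigma$ assigns to each generator a permutation of a finite set. We write $vh$ for the image of a point $v$ under a word $h$. The point *passes* challenge $a$ if $\{h\in K_a:vh=v\}\in\mathcal D_a$. Let $\mathrm{val}(\sigma)$ be the fraction of passing pairs $(v,a)$.

**Theorem 5 (Bowen et al. [4, section 7], [5]).** *From a Turing machine one can compute a subgroup test and a rational $\lambda\in(0,1]$ such that $\sup_\sigma\mathrm{val}(\sigma)=1$ if the machine halts, and $\sup_\sigma\mathrm{val}(\sigma)\le1-\lambda$ otherwise.*

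In [4] the challenges carry rational weights. We have replaced these by repetitions.

### 7.1 The Task

Let $k=1+2\sum_a|K_a|$. A letter has $k$ *sites*, one of each *colour* $1,\dots,k$. For each generator $g$, a site has one track of type $g^+$ and one of type $g^-$. These $m=2k|\Sigma|$ independent tracks form the state.

For every challenge $a$, every $K\in\mathcal D_a$ and every colour $\chi$ we form a *pattern*. This is a rooted graph with directed edges labelled by generators. For each $h\in K$ it has a cycle through the root that spells $h$. For each $h\in K_a\setminus K$ it has a path that spells $h$ and leads from the root to a *leaf*. The cycles and paths meet only at the root.

The root is *active* at sites of colour $\chi$, and the leaves are active at sites of all other colours. The remaining vertices are active at every site. Let $z$ be the number of active (vertex, site) pairs in a letter, and let $b$ exceed the total number of pattern edges. Put
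$$s=\frac{\lambda}{8b(32z+73m)},\qquad\eta=s^2,\qquad\nu=\lfloor s\ell/b\rfloor.$$

Reserve $\nu$ of the $\ell$ bit positions for each pattern edge, disjointly. Each active (vertex, site) pair has a *check* in $\mathbb F_2^\nu$, which is a sum with one term for each incident edge. An outgoing edge labelled $g$ contributes its reserved bits of the $x$-symbol in the site's $g^+$ track. An incoming edge does the same with the $g^-$ track.

The first answer consists of a symbol $u_j\in\mathbb F_2^\ell$ for each track $j$ and a value for each check. The second consists of a symbol $v_j$ for each track. The answers are valid if all checks are reported correctly and
$$(u_j+x_j,\ v_j+y_j)\in R_{g^\mp}\quad\text{for every track $j$ of type }g^\pm.$$
Finally, put $\Lambda=2m\ell^2$ and $\tau=m\ell+\nu(z-kr)$.

Thus every track must be masked by an edge of the opposite type. We will see that the cheapest way to do this is for two tracks to mask each other.

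An action $\sigma$ on the $nk$ sites of a block pairs the $g^+$ track at each site $v$ with the $g^-$ track at $vg$. It also lifts each pattern to a graph on (vertex, site) pairs: an edge $o\to o'$ labelled $g$ joins $(o,v)$ to $(o',vg)$. Let $\Theta(\sigma)$ be the number of connected components of the lifted graphs in which every vertex is active.

**Lemma 8.** *(a) On the space of vectors $x$ that agree on paired tracks, the checks have rank $\nu(nz-\Theta(\sigma))$.*

*(b) $\Theta(\sigma)\le nkr\,(1+\mathrm{val}(\sigma))/2$.*

*(c) For every action $\sigma_0$ on $n$ points there is an action $\sigma$ on the sites with $\Theta(\sigma)\ge nkr\,\mathrm{val}(\sigma_0)$.*

*Proof.* (a) On this space each lifted edge carries $\nu$ free bits, and a check is the sum over its incident edges. A set of checks sums to zero exactly when it is a union of components.

(b) For the pattern $(a,K,\chi)$, the components correspond to the orbits $O$ of the subgroup generated by $K$. A component is fully active exactly when every $v\in O$ has colour $\chi$ and $vh$ has another colour for all $h\in K_a\setminus K$. Let such a component give credit $1/|O|$ to each pair $(v,a)$ with $v\in O$.

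A pair $(v,a)$ is credited at most once, since $\chi$ must be the colour of $v$ and $K$ must be $\{h\in K_a:vh\text{ has colour }\chi\}$. If $O=\{v\}$, then $v$ passes challenge $a$. Otherwise the credit is at most $1/2$.

(c) Join $v$ to $vh$ whenever $h\in\bigcup_aK_a$ and $vh\ne v$. This graph has degree less than $k$, so it has a proper $k$-colouring. Take $k$ copies of $\sigma_0$ with the colours shifted cyclically. Each colour then has $n$ points, which we identify with the sites. Every passing pair gives a fully active component. □

### 7.2 Achievability

Given an action on the sites, answer $u_j=x_j+x_{j'}$ and $v_j=y_j+y_{j'}$, where $j'$ is the partner of $j$. Let $U$ consist of the $x$-sums and the checks, and let $V$ consist of the $y$-sums. The code is error-free, and by lemma 8(a),
$$\mathcal L(U,V)\le H(U)+H(V)\le nm\ell+\nu(nz-\Theta(\sigma)).$$
If the machine halts, lemma 8(c) gives $\mathcal L_\infty(G)\le\tau$.

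### 7.3 The Lower Bound

Suppose the machine does not halt, and take any code of length $n$. Here $x$ and $y$ denote the whole block.

**Cleaning the code.** If a letter is invalid with probability more than $1/\ell$, append its $x$-part to $U$ and its $y$-part to $V$. Then answer validly there, using fixed edges as masks. This raises $\mathcal L$ by at most $2m\ell$ and lowers $\Lambda\cdot\mathrm{err}$ by at least as much. So we may assume that there are no such letters, and it suffices to bound $\mathcal L(U,V)$.

Apply lemma 7 to $w=u_j+x_j$ and $w'=v_j+y_j$ for each track $j$, and choose one case that holds. In case (i) call $j$ an *$x$-root*, and in case (ii) a *$y$-root*. In case (iii), *link* $j$ to the track $j^*$ that the lemma provides. It has the opposite type, so $j^*\ne j$.

Append to $U$ the symbol $x_j$ of every $x$-root, the sum $x_j+x_{j^*}$ of every link, and all true checks. Append to $V$ the symbol $y_j$ of every $y$-root and the sum $y_j+y_{j^*}$ of every link. By Fano's inequality this raises $\mathcal L$ by at most $4\eta\ell nm$. From now on, $U$ and $V$ are the enlarged messages.

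At an $x$-root, $w'$ lies in a fixed set of at most $2\ell d$ values with probability at least $1-\eta-1/\ell$. Hence
$$H(y_j|V)\le(1-s+3\eta)\ell, \tag{8}$$
and symmetrically at a $y$-root.

The links divide the tracks into connected components. Each has at most one root, and one without a root has at least two tracks. Given $U$, any $x$-symbol of a component determines the others. The same holds for $V$ and the $y$-symbols. Put
$$\Xi=H(U)+H(V)-nm\ell.$$

**Lemma 9.** $\Xi/n\ge\nu(z-kr+kr\lambda/2)-4\eta\ell m$.

*Proof.* Call a rootless component of size two a *pair*, and let $n_0$ be the number of tracks outside pairs. We bound $H(x|U)+H(y|V)$.

By (8), a rooted component contributes at most $(1-s+3\eta)\ell$. A rootless component of size at least three contributes at most $2\ell$. So the unpaired tracks contribute at most $n_0(1-s+3\eta)\ell$. The $y$-symbols of the pairs contribute at most $(nm-n_0)\ell/2$.

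Every pair consists of a $g^+$ track and a $g^-$ track, so the pairing can be completed to an action $\sigma$. Given $U$ and the unpaired $x$-symbols, the remaining $x$-symbols lie in an affine space determined by the pair sums and the checks. The checks read at most $b\nu\le s\ell$ bit positions of each of the $n_0/2$ added pairs. By lemma 8(a), this space has dimension at most
$$(nm-n_0)\ell/2-\nu(nz-\Theta(\sigma))+n_0s\ell/2.$$

Adding the three bounds gives
$$H(x|U)+H(y|V)\le nm\ell-\nu(nz-\Theta(\sigma))+3\eta\ell nm.$$
Now use $H(x),H(y)\ge nm(\ell-1)$ and $\Theta(\sigma)\le nkr(1-\lambda/2)$. □

It remains to show that the reward $I(U;V)$ cannot make up for this cost.

**Lemma 10.** $I(U;V)\le4s\,\Xi+8s^2\ell nm+O(nm)$.

*Proof.* Let $S$ consist of the tracks whose component has no $x$-root. Then $U$ determines $x_{S^c}$. The variables $x_{S^c}$ and $y_S$ are independent, and given both, $U$ and $V$ are independent. Hence
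$$I(U;V)\le I(U,x_{S^c};V,y_S)=I(U;y_S)+I(V,y_S;x_{S^c}).$$
Expand both terms track by track. For $j\in S$, the variable $(U,y_{S\cap[1,j)})$ is independent of $y_j$ given $x_j$, so lemma 6 applies. The second term is treated symmetrically. We obtain
$$I(U;V)\le2s\Big[\sum_{j\in S}I(U,y;x_j)+\sum_{j\notin S}I(V,y_S,x;y_j)\Big]+O(nm). \tag{9}$$

For a component $C$, let $\delta_C=\ell-H(x_C|U,y)$ if $C\subseteq S$, and $\delta_C=\ell-H(y_C|V,y_S,x)$ otherwise. Then $0\le\delta_C\le\ell$, and the bracket in (9) is at most
$$\sum_C|C|\delta_C\le2\Big(\sum_C\delta_C+\ell\sum_C(|C|-2)^+\Big). \tag{10}$$

Let $n_1$ be the number of components and $n_2$ the number of rootless ones. We have $H(y_S|V)\le n_2\ell$. Also, conditioning on a function of $x$, or on a function of $y$, does not increase $I(x;y)$. Therefore
$$\sum_C\delta_C\le n_1\ell-H(x|U,y)-H(y|V,y_S,x)\le(n_1+n_2)\ell-H(x|U)-H(y|V)+2I(x;y).$$

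Here $n_1+n_2\le nm-\sum_C(|C|-2)^+$. By (5), $H(x|U)+H(y|V)\ge nm(\ell-2)-\Xi$ and $I(x;y)\le nm(s\ell+2)$. So (10) is at most $2\Xi+4nm(s\ell+3)$, and the lemma follows from (9). □

*Proof (Theorem 4).* The halting case was proved in section 7.2. In the other case, lemma 10 gives, for the enlarged messages,
$$\mathcal L(U,V)\ge nm\ell+(1-32s)\,\Xi-64s^2\ell nm-O(nm).$$
Insert lemma 9 and subtract the cost $4\eta\ell nm$ of enlarging the messages. Since $\eta=s^2$ and $s\ell/(2b)\le\nu\le s\ell$, for large $\ell$ we get
$$\mathcal L_\Lambda(G)\ge\tau+\frac{s\ell\lambda}{4b}-s^2\ell\,(32z+73m)=\tau+\frac{s\ell\lambda}{8b}.$$
The numbers $s,\lambda,b$ do not depend on $\ell$, so we can choose $\ell$ to make the last term at least $\Delta$. □

## 8 Conclusions and Further Research

With one variable compressed, the tradeoff between complexity and accuracy is the IB-curve. With both compressed, we have shown that it cannot be approximated by any algorithm. The symmetric IB functional remains an achievable bound, but it has no matching converse, and no computable block length comes within a constant of the optimum. For the natural block formulation, this answers the last question of [11] in the negative.

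The distributions in the proof have very large alphabets and many zero entries, so several questions remain. (i) Is the symmetric IB functional tight for the doubly symmetric binary source? (ii) Is $I^*$ computable for strictly positive distributions? (iii) Is there a single rational distribution for which $\mathcal L(p)$ is an uncomputable number?

## References

1. R. Ahlswede and I. Csiszár. Hypothesis testing with communication constraints. *IEEE Trans. Inform. Theory*, 32(4), 1986.
2. R. Ahlswede and J. Körner. Source coding with side information and a converse for degraded broadcast channels. *IEEE Trans. Inform. Theory*, 21(6), 1975.
3. N. Alon, I. Dinur, E. Friedgut, and B. Sudakov. Graph products, Fourier analysis and spectral techniques. *Geom. Funct. Anal.*, 14, 2004.
4. L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
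5. L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.
6. R. Bruno and U. Vaccaro. The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272.
7. A. Chernov, A. Muchnik, A. Romashchenko, A. Shen, and N. Vereshchagin. Upper semi-lattice of binary strings with the relation "x is simple conditional to y". *Theoret. Comput. Sci.*, 271, 2002.
8. M. Dikshtein, O. Ordentlich, and S. Shamai. The double-sided information bottleneck function. *Entropy*, 24(9), 2022.
9. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20(4), 1992.
10. N. Friedman, O. Mosenzon, N. Slonim, and N. Tishby. Multivariate information bottleneck. In *Proc. UAI*, 2001.
11. R. Gilad-Bachrach, A. Navot, and N. Tishby. An information theoretic tradeoff between complexity and accuracy. In *Proc. COLT*, 2003.
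12. T. S. Han. Hypothesis testing with multiterminal data compression. *IEEE Trans. Inform. Theory*, 33(6), 1987.
13. A. Kirman and D. Sondermann. Arrow's theorem, many agents, and invisible dictators. *J. Econom. Theory*, 5, 1972.
14. C. T. Li. First-order theory of probabilistic independence and single-letter characterizations of capacity regions. arXiv:2108.07324.
15. C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.
16. G. Pichler. Three conjectures on binary channels for the doubly symmetric binary source. arXiv:2609.27991.
17. G. Pichler, P. Piantanida, and G. Matz. Distributed information-theoretic clustering. arXiv:1602.04605.
18. R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 27(3), 1998.
19. F. Shirani and S. S. Pradhan. Finite block-length gains in distributed source coding. In *Proc. ISIT*, 2014.
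20. N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. In *Proc. 37th Allerton Conference*, 1999.
21. V. H. Vu. Spectral norm of random matrices. *Combinatorica*, 27(6), 2007.
22. H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 28(1), 1975.
23. A. D. Wyner. On source coding with side information at the decoder. *IEEE Trans. Inform. Theory*, 21(3), 1975.
24. G. Yashfe. On the recognition problem for limits of entropy functions. arXiv:2509.06302.
25. The uncomputability of Gaussian network capacity. Preprint, arXiv:2612.51166.
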